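# Nonnegative tensor factorization and random foldings: an order-free approximate duality and bicriteria algorithms for the Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** In its lifted form, Nonnegative Tensor Factorization (NTF) with the Kullback–Leibler (KL) divergence splits a finite probability tensor into latent classes and replaces each class by a rank-one tensor. We study the trade-off between the error of this replacement and the entropy of the class variable. Fold the modes at random into $m\ge2$ groups, and let $\Phi_m$ be the expected rank-one error of the folded tensor. Every decomposition satisfies error $+\,(m-1)\cdot$ entropy $\ge\Phi_m$. We prove an approximate converse. For $0<\varepsilon\le1$, a randomized algorithm finds a decomposition with expected entropy at most $C_\varepsilon\Phi_m/m$ and expected error at most $(1+\varepsilon)\Phi_m+C_\varepsilon\Phi_m/m$. The constant does not depend on the order, the dimensions or the entries. For a prescribed $K\ge2$, a second algorithm attains, with probability 0.99, an error of at most $1+\varepsilon$ times the best $K$-class error plus $O(\varepsilon^{-2}\log K)$. It uses $K^{O(1/\varepsilon^2)}\log^2(2+\Lambda)$ classes, where $\Lambda$ is the logarithm of the number of cells. The same guarantee holds against probability tensors of rank $K$ with signed factors. Given the list of nonzero entries, both algorithms use a number of real operations that is polynomial in the input size and $1/\varepsilon$.

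**Keywords** Nonnegative Tensor Factorization · Kullback–Leibler divergence · Latent class models · Total correlation · Approximation algorithms

## 1 Introduction

Let $P$ be a probability tensor of order $n$. NTF with the KL divergence seeks a mixture $Q$ of $K$ product distributions that minimizes $D(P\|Q)$. Zafeiriou and Petrou (2011), extending Finesso and Spreij (2006), interpreted the multiplicative updates for this problem as an alternating minimization in the sense of Csiszár and Tusnády. In their interpretation, $P$ is the law of a vector $Y=(Y_1,\dots,Y_n)$, and a factorization is a latent variable that makes the coordinates nearly independent. They proposed such models for arbitrary multivariate distributions. This raises two questions. Which distributions have a simple and accurate latent class model? Can such a model be found efficiently?

Analyses of NTF algorithms mostly concern stationary points (Chi and Kolda 2012; Leplat 2026). The case $K=1$ has a closed-form solution (Huang and Sidiropoulos 2017). Exact mixtures of $K$ product distributions on the cube can be learned in polynomial time when $K$ is constant (Feldman et al. 2008). Trade-offs between residual dependence and the complexity of a latent variable go back to Wyner (1975). They have been approached by iterative methods in Ver Steeg and Galstyan (2014), Kocaoglu et al. (2020) and Huang and El Gamal (2024).

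On the structural side, the pinning lemma shows that conditioning on a few random coordinates makes most small sets of coordinates nearly independent (Montanari 2008; Raghavendra and Tan 2012). The closest result to ours is Theorem A of Austin (2020). It uses the dual total correlation
$$\mathrm{DTC}=H(Y)-\sum_jH(Y_j\mid Y_{[n]\setminus j}).$$
If $\mathrm{DTC}\le\delta^3n$, then $P$ is a mixture, with mutual information at most $\mathrm{DTC}$, of measures whose average transportation distance from products is below $2\delta$. This is a sufficient condition, and its notion of error is weaker than the KL divergence. Austin points out that it does not yield a characterization.

In this paper we obtain a two-sided answer in KL divergence. Our contributions are the following.

- We show that the rank-one errors of random foldings determine the trade-off between error and class entropy. The losses are a factor depending only on $\varepsilon$ in the entropy, a factor $1+\varepsilon$ in the error, and an additive error proportional to the entropy (Theorem 3.1, Corollary 3.1).
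- We determine the optimum of the lifted NTF problem with an entropy penalty of weight at least one, up to an absolute constant factor, and attain it to that factor in randomized polynomial time (Corollary 3.2).
- For arbitrary data we come within a factor $1+\varepsilon$ and an additive $O(\varepsilon^{-2}\log K)$ of the best $K$-class error, using additional classes. The running time is polynomial uniformly in $K$ and $n$. The guarantee also holds against signed factorizations (Theorem 5.1).

These results are of interest for tensors of high order, because a single class already comes within $(n-1)\log K$ of the best $K$-class error. They do not address errors much smaller than the class entropy. We have not optimized the constants.

Section 2 sets up decompositions and foldings. Section 3 states the duality, and Sect. 4 gives the construction behind it. Section 5 treats a prescribed number of classes. Two examples follow in Sect. 6, and Sect. 7 concludes. The proofs are collected in the Appendices.

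## 2 From NTF to decompositions and foldings

### 2.1 Notation

Logarithms are natural. The tensor $P$ is a probability distribution on $[I_1]\times\dots\times[I_n]$ with $N$ nonzero entries, and $Y$ has law $P$. For $B\subseteq[n]$ we write $Y_B=(Y_j)_{j\in B}$. A *product* is a probability tensor of rank one. We put
$$\Delta_K(P)=\min\{D(P\|Q):\ Q\text{ is a mixture of at most }K\text{ products}\}.$$
The best product is the product of the marginals. Hence $\Delta_1(P)$ is the total correlation $\mathrm{TC}(Y)=\sum_jH(Y_j)-H(Y)$.

Algorithms receive the list of nonzero entries. *Polynomial time* means polynomial in $N$, $\sum_jI_j$ and $1/\varepsilon$. Real arithmetic, logarithms, exponentials and uniform random numbers have unit cost.

### 2.2 The lifted problem

A *decomposition* of $P$ is a finite-valued random variable $U$, jointly distributed with $Y$. Put $a_u=\Pr(U=u)$ and $q_u(y)=\prod_jP(y_j\mid u)$. The *entropy* of the decomposition is $H(U)$, and its *error* is
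$$\mathrm{TC}(Y\mid U)=D\big(P(y,u)\,\|\,a_uq_u(y)\big)=\sum_jH(Y_j\mid U)-H(Y)+I(U;Y).\tag{1}$$

By data processing, the factorization $Q=\sum_ua_uq_u$ satisfies $D(P\|Q)\le \mathrm{TC}(Y\mid U)$. Conversely, let $Q=\sum_ub_ur_u$ be a mixture of products with $D(P\|Q)<\infty$, and draw $U$ from its posterior given $Y$. Then
$$D(P\|Q)=D\big(P(y,u)\,\|\,b_ur_u(y)\big)=\mathrm{TC}(Y\mid U)+D\big(a_uq_u(y)\,\|\,b_ur_u(y)\big).$$
This is the Pythagorean rule (66) of Zafeiriou and Petrou (2011). The last term vanishes at fixed points of their alternating procedure.

It follows that $\Delta_K(P)$ is the least error of a decomposition with at most $K$ values. Such a decomposition has entropy at most $\log K$.

When an algorithm chooses a decomposition at random, entropy and error are computed for the decomposition chosen. Their expectations refer to the algorithm's random choices.

### 2.3 Foldings and matricizations

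Partition the modes into groups $B_1,\dots,B_m$, some of which may be empty. Treating each group as one mode *folds* $P$ into a tensor of order $m$. The rank-one error of the folded tensor is $\sum_iH(Y_{B_i})-H(Y)$. Assign the modes to the groups independently and uniformly, and define
$$\Phi_m(P)=\mathbb E\Big[\sum_{i=1}^mH(Y_{B_i})\Big]-H(Y).\tag{2}$$
Thus $\Phi_1=0$, $0\le\Phi_m\le\mathrm{TC}(Y)$, and $\Phi_2$ is the average mutual information across a random bipartition. Averages of this last kind appear in Tononi et al. (1994). Each sample of (2) can be computed directly from $P$, without optimization.

A folding into two groups is a *matricization*. We put
$$\delta_K(P)=\min\{D(P\|P'):\ P'\text{ is a probability tensor all of whose matricizations have rank}\le K\}.$$
The minimum exists by compactness and lower semicontinuity. Every probability tensor that is a sum of $K$ real or complex rank-one terms is admissible. In particular, $\delta_K\le\Delta_K$.

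## 3 An approximate duality between decompositions and foldings

Foldings give lower bounds.

**Proposition 3.1** *For every $P$, every decomposition $U$ and all integers $m,K\ge1$,*
$$\Phi_m\le \mathrm{TC}(Y\mid U)+(m-1)H(U),\tag{3}$$
$$\Phi_m\le\delta_K(P)+(m-1)\log K.\tag{4}$$

Appendix A contains the proof. For two variables, (3) is a known bound on relaxed common information (Gastpar and Sula 2020). Our main theorem shows that these bounds account for every obstruction, up to losses that do not depend on the tensor.

**Theorem 3.1** *Let $P$ be any probability tensor and $m\ge2$ an integer.*

*(i) A randomized polynomial-time algorithm returns a decomposition $U$, which is a function of $Y$, such that*
$$\mathbb E\,H(U)\le \frac{8\Phi_m}{m}+2,\qquad \mathbb E\,\mathrm{TC}(Y\mid U)\le\Phi_m+\frac{8\Phi_m}{m}+2.$$

*(ii) For $0<\varepsilon\le1$ there are a constant $C_\varepsilon$, depending only on $\varepsilon$, and a randomized polynomial-time algorithm that returns a decomposition $U$ such that*
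$$\mathbb E\,H(U)\le C_\varepsilon\frac{\Phi_m}{m},\qquad \mathbb E\,\mathrm{TC}(Y\mid U)\le(1+\varepsilon)\Phi_m+C_\varepsilon\frac{\Phi_m}{m}.$$

To express this as a duality, define for $R>0$
$$\mathcal E(R)=\inf\{\mathrm{TC}(Y\mid U):H(U)\le R\},\qquad \mathcal F(R)=\sup_{m\ge1}\,\{\Phi_m-(m-1)R\}.$$
The first quantity is the value of a nonconvex problem over latent variables. The second involves only entropies of marginals of $P$.

**Corollary 3.1** *For $0<\varepsilon\le1$ there is a constant $C'_\varepsilon$ such that, for every $P$ and every $R>0$,*
$$\mathcal F(R)\le\mathcal E(R),\qquad \mathcal E(C'_\varepsilon R)\le(1+\varepsilon)\,\mathcal F(R)+C'_\varepsilon R.$$

By (4), $\mathcal F(\log K)\le\delta_K$. So for $K\ge2$, a latent class model of entropy $O_\varepsilon(\log K)$ competes with every signed model of rank $K$, up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(\log K)$.

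**Corollary 3.2** *There is an absolute constant $C$ such that, for every $P$ and every integer $m\ge2$,*
$$\Phi_m\le\inf_U\,\{\mathrm{TC}(Y\mid U)+(m-1)H(U)\}\le C\,\Phi_m.$$
*A randomized polynomial-time algorithm attains the upper bound in expectation.*

Any real penalty weight $\lambda\ge1$ is covered by taking $m=1+\lceil\lambda\rceil$, at the cost of a factor two. The theorem and both corollaries are proved in Appendix F.

The case $m=2$ is a statement of de Finetti type without any symmetry assumption. A distribution is a mixture of entropy $O(c)$ whose components have average total correlation $O(c)$ if and only if $\Phi_2=O(c)$.

This can be compared with Austin's theorem. We have $\Phi_2\le\mathrm{DTC}$, because $H(Y_B\mid Y_{B^c})\ge\sum_{j\in B}H(Y_j\mid Y_{[n]\setminus j})$ for every $B$. The ratio $\mathrm{DTC}/\Phi_2$ can be of order $n$ (Sect. 6.1). Marton's inequality bounds the normalized Hamming transportation distance from the product of the marginals by $\sqrt{\mathrm{TC}/2n}$ (see Austin 2020). For finite alphabets we therefore obtain average distance $O((\Phi_2/n)^{1/2})$ in place of $O((\mathrm{DTC}/n)^{1/3})$, with entropy $O(\Phi_2)$.

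## 4 A probabilistic construction of the latent variable

We first construct a latent variable with small mutual information. We then convert mutual information into entropy.

### 4.1 Resampling across a random cut

Conditioning on a random set of coordinates explains much of the dependence among the others. It also reveals the private randomness of the chosen coordinates, which may be very large. We avoid this cost by conditioning on simulated coordinates.

Split the modes into $B_1,B_2$ by fair coins. Independently mark each mode with probability $2/m$, and let $S_i$ be the set of marked modes in $B_i$. Given $Y$, let $X_1$ and $X_2$ be independent with laws
$$X_1\sim \Pr(Y_{S_2}=\cdot\mid Y_{B_1}),\qquad X_2\sim \Pr(Y_{S_1}=\cdot\mid Y_{B_2}),\tag{5}$$
and put $X=(X_1,X_2)$. This combines pinning with the copy construction of Zhang and Yeung (1998).

**Lemma 4.1** *On average over the split and the marks,*
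$$\mathbb E\sum_jH(Y_j\mid X)\le H(Y)+\Phi_m,\qquad \mathbb E\,I(X;Y)\le4\Phi_m/m.$$

The proof, in Appendix B, uses the concavity of average subset entropies, which is due to Han (1978). The same entropy profile governs parallel sampling in masked diffusion models (Chen et al. 2025).

### 4.2 From mutual information to entropy

For the rest of this section, $\pi$ is any finitely supported joint law of a variable $X$ and a vector $Y=(Y_1,\dots,Y_n)$. Values with zero marginal probability are discarded. We write
$$\iota=I(X;Y),\qquad T=\mathrm{TC}(Y\mid X),\qquad \rho(x,y)=\frac{\pi(x,y)}{\pi(x)\pi(y)}.$$
Running times here are polynomial in the size of the table $\pi$.

**Lemma 4.2** *A randomized algorithm returns a function $U$ of $Y$ such that*
$$\mathbb E\,H(U)\le2\iota+2,\qquad \mathbb E\,\mathrm{TC}(Y\mid U)\le T+\iota+2.$$

This is a weak form of the strong functional representation lemma of Li and El Gamal (2018). Appendix C includes a proof, following that paper and Li and Anantharam (2021).

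### 4.3 Removing the additive constant

When $\iota$ is small, the additive constant in Lemma 4.2 dominates. In Corollary 3.2 it would be multiplied by $m-1$. The next lemma identifies a situation in which $X$ can be discarded altogether.

**Lemma 4.3** *Let $k\ge2$ be an integer. If $\|\rho-1\|_{k+1}\le1/k$, where the norm is taken under $\pi(x)\pi(y)$, then*
$$(k-1)\,\mathrm{TC}(Y)\le kT+\iota.$$

The proof, in Appendix D, uses the relation between hypercontractivity and information inequalities (Ahlswede and Gács 1976; Nair 2014).

If $\iota$ is small and the hypothesis of Lemma 4.3 fails, then $\log\rho$ has a heavy upper tail. That tail carries enough mutual information to pay for the entropy of splitting it off. We split it off and recurse, in the manner of an expander decomposition (Kannan et al. 2004).

**Proposition 4.1** *Let $k\ge2$ be an integer and $b=16\cdot7^kk^{k+1}$. A randomized algorithm returns a function $U$ of $(X,Y)$ such that*
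$$\mathbb E\,H(U)\le b\,\iota,\qquad \mathbb E\,\mathrm{TC}(Y\mid U)\le\frac{k}{k-1}\,T+b\,\iota.$$

Appendix E gives the recursion and its analysis.

## 5 NTF with a prescribed number of classes

Small entropy does not bound the number of classes. Rare classes cannot simply be dropped, since they may be needed for cells that the other classes fit very badly. We therefore apply Theorem 3.1(i) separately at each level of misfit. The scheme resembles successive sampling for clustering (Mettu and Plaxton 2004).

Fix an integer $K\ge2$ and $0<\varepsilon\le1$. Put
$$\Lambda=\sum_j\log I_j,\qquad \eta=\frac{\varepsilon}{20},\qquad t_i=\frac{10\log K}{\eta^2}\,(1+\eta)^i\quad(i\ge0).$$
The algorithm maintains a nonnegative combination $\widetilde Q$ of products, initially one half of the uniform distribution. The *loss* of a nonzero cell is $\ell(y)=\log(P(y)/\widetilde Q(y))$. Some cells become *frozen* during the run, and none is frozen at the start.

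The levels $t=t_i<\Lambda+1$ are processed in decreasing order. At level $t$, repeat the following steps.

1. Let $A$ be the set of unfrozen cells with $\ell>t$. If $P(A)<t^{-2}$, freeze $A$ and leave the level.
2. Make $J$ independent trials. Each trial applies Theorem 3.1(i) to $P_A=P(\cdot\mid A)$ with $m=\lceil\eta t/\log K\rceil$, and forms
$$Q^\circ=\sum_{u:\ a_u\ge K^{-9/\eta^2}}a_uq_u.$$
The trial *succeeds* if $P\le e^tt^{-3}Q^\circ$ on a subset of $A$ of $P_A$-mass at least $2\eta$.
3. If some trial succeeds, add $t^{-3}Q^\circ$ from one such trial to $\widetilde Q$. Otherwise freeze $A$ and leave the level.

The output $Q$ is $\widetilde Q$ normalized to mass one. The number $J$ is specified in Appendix G, where we prove the following.

**Theorem 5.1** *For every probability tensor $P$, every integer $K\ge2$ and every $0<\varepsilon\le1$, the algorithm runs in polynomial time, uniformly in $K$. It returns a mixture $Q$ of at most $K^{O(1/\varepsilon^2)}\log^2(2+\Lambda)$ products. With probability at least $0.99$,*
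$$D(P\|Q)\le(1+\varepsilon)\,\delta_K(P)+\frac{4000\log K}{\varepsilon^2}+3.$$
*In particular, the bound holds with $\Delta_K(P)$ in place of $\delta_K(P)$.*

The alternating procedure of Zafeiriou and Petrou (2011) increases neither the divergence nor the number of classes. When started at $Q$, it therefore keeps this guarantee at every iteration.

## 6 Examples

### 6.1 The additive term is necessary

Let $Y$ be uniform on $\{y\in\mathbb Z_K^n:\sum_jy_j=0\}$, with $n\ge2$. Every matricization has rank at most $K$. Hence $\delta_K=0$, $\mathcal F(\log K)=0$ and $\Phi_2\le\log K$, whereas $\mathrm{DTC}=(n-1)\log K$.

Each coordinate is determined by the others, so $\mathrm{TC}(Y\mid U)\ge H(Y_j\mid U)$ for every $j$. The first $n-1$ coordinates are independent, so $\sum_{j<n}I(Y_j;U)\le H(U)$. Therefore
$$\mathrm{TC}(Y\mid U)\ge\log K-\frac{H(U)}{n-1}.$$
Letting $n\to\infty$ shows that Corollary 3.1 needs an additive term of order $R$, and that Theorem 5.1 needs one of order $\log K$.

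### 6.2 The entropy budget must be enlarged

Let $Y_1=\dots=Y_n$ be one fair bit, and let $R=(1-x)\log2$ with $0<x<1$. Then $\mathrm{TC}(Y\mid U)=(n-1)H(Y_1\mid U)$, so $\mathcal E(R)\ge(n-1)x\log2$.

Counting nonempty groups gives
$$\Phi_m-(m-1)R=\big[(m-1)x-m(1-1/m)^n\big]\log2.$$
For $m\ge2$ we have $(1-1/m)^n\ge4^{-n/m}$. The expression is therefore positive only if $m<n\log4/\log(1/x)$, which gives $\mathcal F(R)\le xn/\log(1/x)$. Taking $x$ small and then $n$ large shows that no absolute constant $C$ satisfies $\mathcal E(R)\le C(\mathcal F(R)+R)$.

## 7 Conclusions

We have shown that random foldings determine how well a finite distribution can be described by latent classes, up to the losses stated in Corollary 3.1. These losses do not depend on the order or the dimensions. The proof gives a constant-factor algorithm for the lifted problem with penalty weight at least one, and a bicriteria algorithm for a prescribed rank. We do not know whether the factor $\log^2(2+\Lambda)$ in Theorem 5.1 can be removed. Our proof gives $C_\varepsilon=(2/\varepsilon)^{O(1/\varepsilon)}$, and it is open whether a polynomial dependence suffices.

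## Appendix A: Proof of Proposition 3.1

We prove both bounds for each fixed partition $B_1,\dots,B_m$. For each group,
$$H(Y_{B_i})\le\sum_{j\in B_i}H(Y_j\mid U)+I(U;Y).$$
Summing over $i$ and using (1) gives
$$\sum_iH(Y_{B_i})-H(Y)\le\mathrm{TC}(Y\mid U)+(m-1)I(U;Y),$$
which implies (3).

For (4), let $P'$ attain $\delta_K(P)$. Let $V_B$ be the column space of the matricization of $P'$ whose rows are indexed by $y_B$. Its dimension $d$ is at most $K$.

Choose an Auerbach basis of $V_B$, that is, vectors $v_1,\dots,v_d$ of unit $\ell_1$ norm whose determinant has the largest absolute value. By Cramer's rule, every $v\in V_B$ has coefficients of modulus at most $\|v\|_1$ in this basis. Hence every probability vector in $V_B$ is bounded entrywise by $K\nu_B$, where $\nu_B=d^{-1}\sum_i|v_i|$ is a probability vector.

Under $P'$, any conditional law of the modes in $B$ given some of the other modes is a combination of columns. It therefore belongs to $V_B$. The chain rule yields
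$$P'(y)\le K^{m-1}P'(y_{B_1})\prod_{i=2}^m\nu_{B_i}(y_{B_i}).$$
The right side is $K^{m-1}$ times a product distribution on the folded space. Thus
$$D(P\|P')\ge\sum_iH(Y_{B_i})-H(Y)-(m-1)\log K.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 4.1

Let $S\subseteq[n]$ contain each mode independently with probability $p$, and put $h(p)=\mathbb E\,H(Y_S)$. Differentiating this polynomial gives
$$h'(p)=\sum_j\mathbb E\,H(Y_j\mid Y_{S\setminus j}).$$
Conditioning reduces entropy, so $h'$ is nonincreasing. Thus $g(p)=h(p)-pH(Y)$ is concave, with $g(0)=g(1)=0$. Put $s=1/m\le1/2$. By (2), $\Phi_m=g(s)/s$.

By (5), $(X_1,Y_{B_1})$ has the same law as $(Y_{S_2},Y_{B_1})$. For $j\in B_1$ this gives $H(Y_j\mid X)\le H(Y_j\mid Y_{S_2})$. Given that $j\in B_1$, the set $S_2$ contains each other mode independently with probability $s$. The same holds with the two sides exchanged. Therefore
$$\mathbb E\sum_jH(Y_j\mid X)\le h'(s)=H(Y)+g'(s)\le H(Y)+g(s)/s,$$
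which is the first claim.

Since $X_1$ and $X_2$ are independent given $Y$,
$$I(X;Y)\le I(X_1;Y)+I(X_2;Y)=I(Y_{S_2};Y_{B_1})+I(Y_{S_1};Y_{B_2}).$$
The expectation of the right side is $2[g(s)+g(\tfrac12)-g(\tfrac12+s)]$. Concavity gives
$$g(\tfrac12+s)\ge(1-2s)\,g(\tfrac12),\qquad g(s)\ge2s\,g(\tfrac12).$$
Hence the expectation is at most $4g(s)=4\Phi_m/m$. ∎

## Appendix C: Proof of Lemma 4.2

Draw independent standard exponential variables $Z=(Z_x)$, independently of $Y$, and set
$$U=\arg\min_xZ_x/\pi(x\mid Y).$$
Given $Y=y$, the variable $U$ has law $\pi(\cdot\mid y)$. The minimum value $\tau$ is standard exponential and independent of $U$. Given also $U=x$ and $\tau$, we have $Z_x=\tau\pi(x\mid y)$, and $Z_{x'}-\tau\pi(x'\mid y)$ is standard exponential for each $x'\ne x$.

Order the values $x$ by increasing $Z_x/\pi(x)$, and let $L$ be the position of $U$. A value $x'$ precedes $U=x$ only if $Z_{x'}\le\tau\rho(x,y)\pi(x')$. This event has conditional probability at most $\tau\rho(x,y)\pi(x')$. Consequently,
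$$\mathbb E[L\mid U=x,Y=y]\le1+\rho(x,y).$$

For fixed $Z$, the position $L$ determines $U$. We use $\sum_{l\ge1}1/(l(l+1))=1$, Jensen's inequality and $\mathbb E_\pi[1/\rho]\le1$ to obtain
$$H(U\mid Z)\le\mathbb E\log\big(L(L+1)\big)\le2\,\mathbb E_\pi\log(\rho+\tfrac32)\le2\iota+2\log\tfrac52\le2\iota+2.$$

After averaging over $Z$, the pair $(U,Y)$ has law $\pi$. Hence $H(Y_j\mid U,Z)\le H(Y_j\mid X)$. By (1), the expected error is at most
$$\sum_jH(Y_j\mid X)-H(Y)+H(U\mid Z)\le(T-\iota)+2\iota+2.\qquad\blacksquare$$

## Appendix D: Proof of Lemma 4.3

We use the following case of the convexity inequality of Ricard and Xu (2016). For $1<p\le2$ and any real function $\varphi$ on a finite probability space,
$$(\mathbb E\varphi)^2+(p-1)\|\varphi-\mathbb E\varphi\|_p^2\le\|\varphi\|_p^2.\tag{6}$$

Take $p=1+1/k$, whose conjugate exponent is $k+1$. Let $\varphi(X)$ and $\psi(Y)$ be functions, with centered versions $\varphi_0$ and $\psi_0$. Then
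$$\mathbb E_\pi[\varphi\psi]=\mathbb E\varphi\,\mathbb E\psi+\sum_{x,y}\pi(x)\pi(y)\,(\rho(x,y)-1)\,\varphi_0(x)\psi_0(y).$$
Hölder's inequality, followed by Cauchy–Schwarz and (6), gives
$$\mathbb E_\pi[\varphi\psi]\le\mathbb E\varphi\,\mathbb E\psi+\tfrac1k\|\varphi_0\|_p\|\psi_0\|_p\le\|\varphi\|_p\|\psi\|_p.\tag{7}$$

Fix $j$ and a value $v$ of $Y_j$ with positive probability. Write $Y_{<j}=(Y_1,\dots,Y_{j-1})$, and choose
$$\varphi(x)=\Big(\frac{\pi(x\mid v)}{\pi(x)}\Big)^{1/p},\qquad \psi(y)=\Big(\frac{\pi(y_{<j}\mid v)}{\pi(y_{<j})}\Big)^{1/p}.$$
Both functions have $p$-norm one. By (7), the measure $\varphi\psi\,\pi(x,y_{<j})$ has mass at most one. The divergence of $\pi(x,y_{<j}\mid v)$ from this measure is therefore nonnegative. Averaging over $v$ gives
$$I(Y_j;X)+I(Y_j;Y_{<j})\le p\,I(Y_j;X,Y_{<j}).$$

Sum over $j$ and put $G=\sum_jI(Y_j;X)$. The chain rule gives
$$G+\mathrm{TC}(Y)\le(1+1/k)(G+T),$$
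that is, $k\,\mathrm{TC}(Y)\le G+(k+1)T$. By (1), $G=\mathrm{TC}(Y)-T+\iota$. Substituting this proves the lemma. ∎

## Appendix E: Proof of Proposition 4.1

Put $\kappa=k/(k-1)\le2$ and $\alpha=2k^2$. We argue by induction on the size of the support of $\pi$. Only Case 3 uses the induction hypothesis.

**Case 1: $\iota\ge4/b$.** Apply Lemma 4.2. Both claims follow from $2\iota+2\le b\iota$.

**Case 2: $\iota<4/b$, and $\pi(\log\rho\ge t)<e^{-\alpha t}$ for every $t\ge2$.** We verify the hypothesis of Lemma 4.3.

For $0\le\rho<e^2$ we have $(\sqrt\rho+1)^2\le14$, $|\rho-1|\le7$ and $(\sqrt\rho-1)^2\le\rho\log\rho-\rho+1$. Hence
$$|\rho-1|^{k+1}\le2\cdot7^k(\rho\log\rho-\rho+1).$$
The last factor is nonnegative everywhere and has mean $\iota$ under $\pi(x)\pi(y)$. So the region $\rho<e^2$ contributes at most $2\cdot7^k\iota<\frac12k^{-(k+1)}$ to $\|\rho-1\|_{k+1}^{k+1}$.

Since $\alpha-k\ge k^2$, the remaining region contributes at most
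$$\mathbb E_\pi[\rho^k;\ \rho\ge e^2]\le e^{2k-2\alpha}+\int_2^\infty ke^{(k-\alpha)t}\,dt\le2e^{-2k^2}\le\tfrac12k^{-(k+1)}.$$
Lemma 4.3 now gives $\mathrm{TC}(Y)\le\kappa T+\iota$. We take $U$ constant.

**Case 3: $\iota<4/b$, and for some $t\ge2$ the set $\Gamma=\{\log\rho\ge t\}$ has mass $w=\pi(\Gamma)\ge e^{-\alpha t}$.** Since $\iota<2$, we have $w<1$. Let $W$ be the indicator of $\Gamma$, and put $\gamma=\mathbb E_\pi[\log\rho;\Gamma]$. Then $\gamma\ge tw\ge2w$, and so
$$w\log(1/w)\le\alpha\gamma,\qquad H(W)\le w\log(1/w)+w\le(\alpha+1)\gamma.\tag{8}$$

Let $\iota_1,T_1$ refer to $\pi(\cdot\mid\Gamma)$, and let $\iota_2,T_2$ refer to $\pi(\cdot\mid\Gamma^c)$. Mutual information is at most the divergence from any product of a law for $X$ and a law for $Y$. Comparing with $\pi(x)\pi(y)$ gives
$$w\iota_1\le\gamma+w\log(1/w)\le(\alpha+1)\gamma,\qquad (1-w)\iota_2\le\iota-\gamma+w\le\iota-\gamma/2.\tag{9}$$
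Conditioning on $W$ does not increase any $H(Y_j\mid X)$, and it decreases $H(Y\mid X)$ by at most $H(W)$. Hence
$$wT_1+(1-w)T_2=\mathrm{TC}(Y\mid X,W)\le T+H(W).\tag{10}$$

Apply Lemma 4.2 on $\Gamma$ and the induction hypothesis on $\Gamma^c$. Let $U$ record $W$ together with the resulting label. By (8)–(10),
$$\begin{aligned}\mathbb E\,H(U)&\le H(W)+w(2\iota_1+2)+b(1-w)\iota_2\\&\le(3\alpha+4)\gamma+b(\iota-\gamma/2),\\[4pt]
\mathbb E\,\mathrm{TC}(Y\mid U)&\le w(T_1+\iota_1+2)+(1-w)(\kappa T_2+b\iota_2)\\&\le\kappa T+(3\alpha+4)\gamma+b(\iota-\gamma/2).\end{aligned}$$
Since $b/2\ge3\alpha+4$, both claims follow.

To decide between Cases 2 and 3, it suffices to test the values of $\log\rho$ that are at least 2. Each stage makes at most one recursive call, on a strictly smaller support. The running time is therefore polynomial. ∎

## Appendix F: Proofs of Theorem 3.1 and its corollaries

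The variable $X$ in (5) takes at most $N^2$ values, so its joint law with $Y$ can be tabulated in polynomial time. Lemma 4.1 and (1) give
$$\mathbb E\,\iota\le4\Phi_m/m,\qquad \mathbb E\,T\le\Phi_m+4\Phi_m/m.$$
Lemma 4.2 now yields part (i). Proposition 4.1 with $k=1+\lceil1/\varepsilon\rceil$ yields part (ii), with $C_\varepsilon=4b+8$.

In Corollary 3.1, the first inequality is (3). For the second, put $F=\mathcal F(R)$, $\theta=\varepsilon/7$ and $m=2+\lfloor\theta F/R\rfloor$. From $\Phi_m\le F+(m-1)R$ we obtain
$$\Phi_m\le(1+\theta)F+R,\qquad \Phi_m/m\le2R/\theta.$$
Apply part (ii) with parameter $\theta$. The expected entropy and the expected error are at most
$$\beta_1=2C_\theta R/\theta\qquad\text{and}\qquad\beta_2=(1+\theta)^2F+2R+\beta_1,$$
respectively. We have $\theta/4+1/(1+\theta)<1$. By Markov's inequality, some outcome therefore has both entropy at most $4\beta_1/\theta$ and error at most $(1+\theta)\beta_2$. The corollary follows because $(1+\theta)^3\le1+\varepsilon$.

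In Corollary 3.2, the lower bound is again (3). Part (ii) with $\varepsilon=1$ gives
$$\mathbb E\big[\mathrm{TC}(Y\mid U)+(m-1)H(U)\big]\le(2+C_1)\Phi_m.\qquad\blacksquare$$

## Appendix G: Proof of Theorem 5.1

We use $\eta\le1/20$, $K\ge2$ and $\log t\le(2/e)\sqrt t$. They imply, for every level $t$,
$$3\log t\le\eta t,\qquad \frac{10\log K}{\eta}\le\eta t,\qquad \sum_{i\ge0}\frac1{t_i}=\frac{\eta(1+\eta)}{10\log K}\le\frac12.\tag{11}$$

**Size and running time.** Each successful step multiplies $P(A)$ by at most $1-2\eta$. Level $t$ therefore has at most $1+\eta^{-1}\log t\le t$ successful steps. The total mass added to $\widetilde Q$ is at most $\sum_it_i^{-2}\le1/2$. Hence the output satisfies $Q\ge\widetilde Q$.

Let $M$ be the number of levels multiplied by $2+\eta^{-1}\log(\Lambda+1)$. Step 2 is executed at most $M=O(\eta^{-2}\log^2(2+\Lambda))$ times. We take $J=\lceil\eta^{-1}\log(100(M+1))\rceil$.

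Each $Q^\circ$ has at most $\min(N,K^{9/\eta^2})$ terms. This proves the bounds on the number of classes and on the running time.

**Success of a trial.** Let $P'$ attain $\delta_K(P)$, and put $\ell^*=\max(0,\log(P/P'))$. For any nonnegative $Q'$ of mass at most one, the negative part of $\log(P/Q')$ is at most $Q'/P$, so its $P$-mean is at most one. In particular,
$$\mathbb E_P\,\ell^*\le\delta_K(P)+1.\tag{12}$$

Call a set $A$ at level $t$ *improvable* if
$$P(A)\ge t^{-2}\qquad\text{and}\qquad\mathbb E_P[\ell^*\mid A]\le(1-8\eta)t.$$
We claim that each trial on an improvable set succeeds with probability at least $\eta$.

By (11),
$$D(P_A\|P')\le(1-8\eta)t+2\log t\le(1-7\eta)t.$$
The chosen $m$ satisfies $m\ge2$ and $(m-1)\log K\le\eta t$. Applying (4) to $P_A$ gives
$$\Phi_m(P_A)\le(1-6\eta)t,\qquad \Phi_m(P_A)/m\le\eta^{-1}\log K.$$
Theorem 3.1(i) therefore gives, for $Y\sim P_A$,
$$\mathbb E\,H(U)\le9\eta^{-1}\log K,\qquad \mathbb E\,\mathrm{TC}(Y\mid U)\le(1-6\eta)t+9\eta^{-1}\log K.$$

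Since $U$ is a function of $Y$, the variable $\log\big(P_A(Y)/(a_Uq_U(Y))\big)$ has mean $\mathrm{TC}(Y\mid U)$. Its negative part has mean at most one, as above. Let $V$ be its positive part. Averaging over both $Y$ and the trial, (11) gives
$$\mathbb E[V+3\log t]\le(1-4\eta)t.$$
Markov's inequality, applied to $V+3\log t$ and to $\log(1/a_U)$, yields
$$\Pr(V+3\log t\le t)\ge4\eta,\qquad \Pr\big(a_U<K^{-9/\eta^2}\big)\le\eta.$$
With probability at least $3\eta$, we thus have
$$P(Y)\le P_A(Y)\le e^tt^{-3}Q^\circ(Y).$$
The $P_A$-mass covered by a trial lies in $[0,1]$ and has mean at least $3\eta$. It is therefore at least $2\eta$ with probability at least $\eta$, as claimed.

The probability that an improvable set is ever frozen is consequently at most $M(1-\eta)^J\le0.01$. Assume from now on that this does not happen.

**The final error.** Initially $\ell\le\Lambda+1$, and losses never increase. When level $t$ begins, every unfrozen cell has loss at most $(1+\eta)t$. We bound the final value of $\mathbb E_P\,\ell$ in three parts.

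- Cells that are never frozen end with loss at most $t_0$. This also covers the case in which there are no levels.
- Sets frozen in Step 1 contribute at most $\sum_i(1+\eta)t_i\cdot t_i^{-2}\le1$.
- A set $A$ frozen in Step 3 has mass at least $t^{-2}$ and is not improvable. It contributes at most
$$(1+\eta)\,t\,P(A)\le\frac{1+\eta}{1-8\eta}\,\mathbb E_P[\ell^*;A]\le(1+\varepsilon)\,\mathbb E_P[\ell^*;A].$$

The frozen sets are disjoint and $\ell^*\ge0$. Using $Q\ge\widetilde Q$ and (12), we conclude that
$$D(P\|Q)\le t_0+1+(1+\varepsilon)(\delta_K(P)+1)\le(1+\varepsilon)\,\delta_K(P)+\frac{4000\log K}{\varepsilon^2}+3.\qquad\blacksquare$$
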